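# A Penalty Lower Bound of Order $(nm)^{3/2}$ for ADMM on $\ell_{1/2}$-Regularized Quadratic Programs with Assignment Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Gu and Liu treat quadratic programs over $n\times m$ balanced assignment matrices by adding an $\ell_{1/2}$ term of weight $\eta$ and running the alternating direction method of multipliers (ADMM) with a fixed penalty $\beta$. Their guarantees require $\eta$ to exceed an explicit threshold and $\beta$ to be large enough. Under the same condition on $\eta$, we show that a guarantee covering almost all starting points requires $\beta$ of order at least $\eta(nm)^{3/2}$. The bound holds for $m$ in a fixed arithmetic progression and $n/m$ at most a small constant times $m$. For a penalty of that order, and for every instance, an open set of starting points with zero multiplier leads to a cycle of period three. The multipliers stay bounded, the iterates stay fractional, and the primal residual stays away from zero. The exponent $3/2$ is optimal for cycles of bounded period: for all $m\ge2$, a nonconstant cycle of period $\tau$ forces $\beta=O(\tau^8\eta(nm\ln m)^{3/2})$.

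**Key words.** $\ell_{1/2}$ regularization; ADMM; penalty parameter; periodic orbit; transportation polytope

**MSC codes.** 90C26, 90C30, 65K05

## 1. Introduction

This paper concerns the problem
$$\min_{X\in\mathcal Y\cap\{0,1\}^{n\times m}}\ \tfrac12\langle A,XX^\top\rangle+\langle G,X\rangle, \tag{1.1}$$
where $A$ is positive semidefinite, $n=bm$ for a positive integer $b$, and
$$\mathcal Y=\{Y\in\mathbb R^{n\times m}\mid Y\mathbf 1_m=\mathbf 1_n,\ Y^\top\mathbf 1_n=b\mathbf 1_m\}.$$
A feasible point divides $n$ items into $m$ batches of size $b$. Following the $\ell_p$ approach of Jiang, Liu and Wen [3] for permutation matrices, Xie, Gu and Liu [9] relax the binary constraints, add an $\ell_{1/2}$ term, and split the variable:
$$\min\ \tfrac12\langle A,XY^\top\rangle+\langle G,Y\rangle+\eta\sum_{i,j}\sqrt{X_{ij}}\quad\text{s.t.}\quad 0\le X\le1,\quad Y\in\mathcal Y,\quad Y=X. \tag{1.2}$$
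They solve (1.2) by ADMM with a fixed penalty $\beta$. Their convergence and finite termination theorems [9, Theorems 5.7 and 5.8] assume that the multipliers are bounded, that
$$\eta>\frac{2}{\sqrt2-1}\sqrt n\,\big(\|G\|_F+\sqrt n\,\|A\|_F\big), \tag{1.3}$$
and that $\beta$ exceeds a threshold involving two constants that are not evaluated. Since $1/\beta$ acts as a step size, it matters how far this threshold can be lowered.

Much is known about related questions. Li and Pong [4] and Wang, Yin and Zeng [8] proved convergence of nonconvex ADMM when one block is smooth. Themelis and Patrinos [7] obtained tight parameter ranges in that setting, expressed through curvature constants. Lin et al. [5] allow two nonsmooth blocks and prove convergence for large fixed penalties under a subtransversality condition. Their nonsmooth term is Lipschitz and uniformly prox-regular, which excludes $\ell_{1/2}$.

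On the negative side, Li and Pong [4] gave a planar example of nonconvergence, building on Bauschke and Noll [1]. Further examples appear in [5, 10]. Xu and Wang [11] found a cycle of three-block ADMM that survives perturbation of the data. These examples use specially designed problems. We know of no earlier lower bound on the penalty for (1.2).

Our contributions, all under (1.3), are the following.

1. **A lower bound for every instance.** Let $N$ and $h$ exceed an absolute constant, let $m=N(2h+1)$ and $b\le h$, and let $\beta/\eta$ lie between $\frac1{28}(nm/N)^{3/2}$ and $\frac1{27}(nm/N)^{3/2}$. From a ball of starting points, ADMM converges to a cycle of period three (Theorem 5.4). With $N$ fixed, this shows that the threshold is at least of order $\eta(nm)^{3/2}$, or $\eta n^3$ for permutation matrices. Neither generic data nor the removal of a null set of starting points avoids the bound.

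2. **Failure throughout a range of penalties.** For every $b$ and infinitely many $m$, the same happens for all $\beta/\eta$ between $C(nb)^{3/2}$ and $c(nm)^{3/2}$, where $c,C>0$ are absolute constants (Corollary 5.5).

3. **Optimality for bounded periods.** For all $m\ge2$ and all $b$, a nonconstant cycle of period $\tau$ requires $\beta=O(\tau^8\eta(nm\ln m)^{3/2})$ (Theorem 5.7). For fixed $b$, the logarithm disappears if only $O(n)$ entries stay nonzero throughout the cycle, as in our construction.

The algorithm of [9] places no restriction on its starting point, and ours are close to the transportation polytope but not in it. The third result does not exclude long or aperiodic oscillations. No theorem of [9] is used in the proofs.

Section 2 collects preliminaries, and section 3 states the algorithm. Section 4 describes the construction. Section 5 proves both bounds, and section 6 concludes.

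## 2. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry. A *line* is a row or a column. The restriction $Z_{\mathcal S}$ agrees with $Z$ on a set $\mathcal S$ of positions and vanishes elsewhere. All constants in $O(\cdot)$ are absolute. Set
$$\lambda=\eta/\beta,\qquad \delta=\lambda^{2/3}.$$

Let $\mathcal N=\{(u_i+v_j)_{ij}\}$ be the normal space of $\mathcal Y$. Let $Q$ be the orthogonal projection onto $\mathcal N$, and let $\Pi=\mathrm{Id}-Q$.

**Proposition 2.1 (Normal Projection).** *The entry $(QZ)_{ij}$ is the mean of row $i$ plus the mean of column $j$ minus the mean of $Z$. The matrices $Z$ and $QZ$ have the same line sums, and*
$$\|QZ\|_\infty\le\frac{3\|Z\|}{\sqrt m},\qquad \max\Big\{\frac{\|Z\mathbf 1\|^2}{m},\frac{\|Z^\top\mathbf 1\|^2}{n}\Big\}\le\|QZ\|^2\le\frac{\|Z\mathbf 1\|^2}{m}+\frac{\|Z^\top\mathbf 1\|^2}{n}.$$

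*Proof.* Averaging along rows and averaging along columns are commuting orthogonal projections $Q_r$ and $Q_c$, and $Q=Q_r+Q_c-Q_rQ_c$. Each of the three means has absolute value at most $\|Z\|/\sqrt m$. ∎

Let $P(r)$ be the set of minimizers of $\frac12(x-r)^2+\lambda\sqrt x$ over $[0,1]$. This is the half thresholding map of Xu et al. [12] with a box constraint.

**Proposition 2.2 (Half Thresholding).** *Let $\delta<1$ and $\Psi(x)=x+\lambda/(2\sqrt x)$. Then $P(r)=0$ for $r<\frac32\delta$, $P(\frac32\delta)=\{0,\delta\}$, and $P(r)=1$ for $r\ge1+\lambda/2$. In between, $P$ is the inverse of $\Psi$ on $(\delta,1)$, and $P'=(1-\frac\lambda4P^{-3/2})^{-1}\in[1,\frac43]$.*

*Proof.* The objective at $x>0$ minus the objective at $0$ equals $x(x/2+\lambda x^{-1/2}-r)$. Moreover, $x/2+\lambda x^{-1/2}\ge\frac32\delta$, with equality only at $x=\delta$. This settles $r\le\frac32\delta$ and shows that $0$ is not optimal for larger $r$.

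The derivative of the objective is $\Psi-r$. The function $\Psi$ is strictly convex, with $\Psi(\delta)=\frac32\delta$ and $\Psi'\ge\frac34$ on $[\delta,1]$. Hence the stated point is the only positive local minimizer. ∎

The last tool is needed only for the upper bound.

**Proposition 2.3 (A Weak-Type Estimate).** *For $u\in\mathbb R^n$, $v\in\mathbb R^m$ and $y>0$, the set*
$$\Omega=\Big\{s\in\mathbb R\ \Big|\ \sum_{(i,j):\,v_j\le s<u_i}(u_i-v_j)^{-2}\ge y\Big\}$$
*has measure at most $18\sqrt{nm(1+\ln m)/y}$.*

*Proof.* We use the Hardy–Littlewood maximal inequality [6, Theorem 7.4]. It shows that the points $s$ for which some interval $[s-\rho,s+\rho]$ contains more than $\alpha\rho$ of the $u_i$ form a set of measure at most $6n/\alpha$.

Assume $|\Omega|>0$. Apply this with $\alpha=18n/|\Omega|$, and apply it to $v$ with $\alpha'=18m/|\Omega|$. Some $s\in\Omega$ avoids both exceptional sets. The $i$th nearest entry of $u$ is at distance at least $i/\alpha$ from $s$, and the $j$th nearest entry of $v$ is at distance at least $j/\alpha'$. Thus
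$$y\le\sum_{j=1}^m\sum_{i=1}^n\Big(\frac i\alpha+\frac j{\alpha'}\Big)^{-2}\le\sum_{j=1}^m\frac{\alpha\alpha'}j\le\alpha\alpha'(1+\ln m).\qquad∎$$

## 3. ADMM Algorithm

Algorithm 4.1 of [9] starts from a matrix $Y^0$ and from $\Lambda^0=0$. For $t=1,2,\dots$ it computes
$$\begin{aligned}
R^t&=Y^{t-1}+\beta^{-1}\big(\Lambda^{t-1}-\tfrac12AY^{t-1}\big),\qquad X^t\in P(R^t)\ \text{entrywise},\\
Y^t&=\operatorname{Proj}_{\mathcal Y}\Big(X^t-\beta^{-1}\big(\Lambda^{t-1}+\tfrac12AX^t+G\big)\Big),\\
\Lambda^t&=\Lambda^{t-1}+\beta(Y^t-X^t).
\end{aligned} \tag{3.1}$$
Its termination test requires $\beta\|Y^t-X^t\|$ to be small. For $t\ge1$, the last two updates give
$$\Pi\Lambda^t=-\Pi\big(\tfrac12AX^t+G\big),\qquad Y^t=\tfrac1m\mathbf 1\mathbf 1^\top+\Pi X^t+\beta^{-1}\Pi(\Lambda^t-\Lambda^{t-1}). \tag{3.2}$$

A *cycle of period $\tau$* is a $\tau$-periodic sequence $(X^t,Y^t,\Lambda^t)_{t\in\mathbb Z}$ satisfying (3.1). Ties in $P$ may be broken arbitrarily, and no condition is placed on $\Lambda^0$.

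## 4. Construction of the Oscillation

By Proposition 2.2, a nonzero entry of $X^t$ is at least $\delta$. We arrange that a block of about $nm/4$ entries must carry total mass $N$ on average. When $\delta$ is somewhat larger than $4N/(nm)$, the block can do this only by switching on and off. The other nonzero entries form a forest, which leaves the concave regularizer no feasible direction along which to destabilize them.

Throughout this section and section 5.1, $N_0$ is a sufficiently large absolute constant, and
$$N,h\ge N_0,\quad 1\le b\le h,\quad m=N(2h+1),\quad \frac1{28}\Big(\frac{nm}N\Big)^{3/2}\le\frac\beta\eta\le\frac1{27}\Big(\frac{nm}N\Big)^{3/2}. \tag{4.1}$$
We write $Z\approx Z'$ if $\|Z-Z'\|_\infty=O(N^{-1/2})$. By Proposition 2.1, $\|Z\|=O(\sqrt h)$ implies $QZ\approx0$.

### 4.1. The Forest

Divide the rows and columns into $N$ groups. We define a matrix $T$ whose support consists of two trees in each group.

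- The first tree has one *hub row* and $h$ *middle columns*. Each middle column has $b$ *leaf rows* of its own. The hub–middle entries are $b/(bh+1)$, and the leaf–middle entries are $bh/(bh+1)$.
- The second tree has one *hub column* and $h$ *middle rows*. Each middle row has one *leaf column* of its own. The middle–hub entries are $1/(h+1)$, and the middle–leaf entries are $h/(h+1)$. Each of these $h+1$ columns also has $b-1$ *pinned rows* of its own, with entry $1$.

Each group uses $2h+1$ columns and $b(2h+1)$ rows. Let $I$ be the set of hub and leaf rows, $J$ the set of middle rows, and $K$ the set of pinned rows. Let $I'$ be the set of hub and leaf columns, and $J'$ the set of middle columns.

Write the support of $T$ as $\mathcal S=\mathcal T\cup\mathcal P$, where $\mathcal T$ holds the fractional entries and $\mathcal P$ holds the ones. Then $|\mathcal S|\le3n$. Hub lines contain at most $2h$ positions of $\mathcal S$, other rows at most $2$, and other columns at most $b+1$. Since $b\le h$, Proposition 2.1 gives
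$$\|QZ_{\mathcal S}\|=O\big(\sqrt h\,\|Z_{\mathcal S}\|_\infty\big). \tag{4.2}$$

Let $E$ be the indicator matrix of the block $\mathcal B=I\times I'$, and put
$$\varepsilon=\frac1{N(bh+1)(h+1)}=\frac N{|\mathcal B|},\qquad V=QE.$$
In $T$, each row of $I$ lacks mass $1/(bh+1)$ and each column of $I'$ lacks mass $1/(h+1)$. All other line sums are correct, so $T+\varepsilon E\in\mathcal Y$. Up to $O(1/h)$, the matrix $V$ equals $\frac34$ on $\mathcal B$, $-\frac14$ on $(J\cup K)\times J'$, and $\frac14$ elsewhere.

Define $H\in\mathcal N$ by
$$H_{ij}=\mathbb 1[j\in I']-\mathbb 1[i\in J]-\frac{|I'|}m\,\mathbb 1[i\in K].$$
It equals $1$ on $\mathcal B$, vanishes on $\mathcal T$, and satisfies $\|H\|_\infty=1$. Both $H$ and $V$ lie in
$$\mathcal Z=\{Z\mid\text{every row of }Z\text{ indexed by }K\text{ has sum }0\}.$$

### 4.2. Rescaled Updates

Put $x^t=(X^t-T)/\varepsilon$, $w^t=Q\Lambda^t/(\beta\varepsilon)$ and $r^1=(Y^0-T)/\varepsilon$. Since $QY^t=Q(T+\varepsilon E)$ for $t\ge1$, the algorithm becomes
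$$x^t=p(r^t+f^t),\qquad w^t=w^{t-1}+V-Qx^t,\qquad r^{t+1}:=x^t+2w^t-w^{t-1}. \tag{4.3}$$
Here $p(r)=(P(T+\varepsilon r)-T)/\varepsilon$. The data enter only through
$$\beta\varepsilon f^1=-\tfrac12AY^0,\qquad \beta\varepsilon f^{t+1}=\Pi(2\Lambda^t-\Lambda^{t-1})-\tfrac12AY^t. \tag{4.4}$$
In particular, $f^t=0$ if $A=0$ and $G=0$. For $t\ge2$, (4.3) gives
$$Qr^t=V+w^{t-1},\qquad r^{t+1}=x^t+Q(r^t-2x^t)+V. \tag{4.5}$$

Let $\vartheta=\lambda\varepsilon^{-3/2}$ and $\psi(x)=x+\vartheta/(2\sqrt x)$. Since $1/\varepsilon=(1+O(1/h))\,nm/(4N)$, condition (4.1) gives $3.3\le\vartheta\le3.55$. Proposition 2.2 describes $p$ entry by entry.

- **(P1)** Off $\mathcal S$, $p$ jumps at the point $\frac32\vartheta^{2/3}\in(3.32,3.5)$, from $0$ to $\vartheta^{2/3}\in(2.2,2.35)$. It vanishes below the jump. Between the jump and $10$ it equals $\psi^{-1}$ and has slope in $[1,\frac43]$.
- **(P2)** On $\mathcal T$, for $|r|\le m/4$, we have $p(r)=r+O(n^{-1/2})$ and $p'(r)=1+O(n^{-3/2})$. This holds because $T_{ij}/\varepsilon\ge n/3$ and $(1-T_{ij})/\varepsilon\ge m/2$ there.
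- **(P3)** On $\mathcal P$, for $r\ge-m/4$, $p$ is $\frac43$-Lipschitz and $p(r)=\min\{r,0\}+O(n^{-1/2})$. Also $p(r)=0$ for $r\ge0.1$.

### 4.3. A Reference Sequence and the Starting Point

We first write down a sequence in which the forest is held fixed. Let $v_0$ be the value of $V$ on $\mathcal B$, and set
$$\xi=\psi(3)-2v_0,\qquad \sigma=\xi\,|K|\,|I'|\,|J'|/m.$$
Then $2.45<\xi<2.54$ and $3.95<\psi(3)<4.05$.

Let $\mathcal C\subset I\times J'$ consist of the positions whose column group follows the row group by $1,\dots,\lfloor N/5\rfloor$ places in cyclic order. Define
$$\tilde x^1=\begin{cases}9-\xi-\sigma/|\mathcal B|&\text{on }\mathcal B,\\ \xi&\text{on }J\times J',\\ \sigma/|\mathcal C|&\text{on }\mathcal C,\\ 0&\text{elsewhere.}\end{cases}$$
Up to $O(1/h+1/N)$, we have $\sigma/|\mathcal B|=\frac\xi2(1-\frac1b)$ and $\sigma/|\mathcal C|=\frac{5\xi}2(1-\frac1b)$. So the first value lies in $(5,6.6)$. The third is $0$ if $b=1$ and lies in $(3,6.5)$ otherwise.

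The matrices $\tilde x^1$ and $9E-\xi H$ have the same line sums:

- the row sums are $(9-\xi)|I'|$ on $I$, $\xi|J'|$ on $J$, and $0$ on $K$;
- the column sums are $(9-\xi)|I|-\sigma/|I'|$ on $I'$, and $\xi|J|+\sigma/|J'|$ on $J'$.

Therefore $Q\tilde x^1=9V-\xi H$.

Call $t=11,14,17,\dots$ the *pulse times*. For $t\ge2$, let $\tilde x^t=3E$ at pulse times and $\tilde x^t=0$ otherwise. Define $\tilde w^t$ and $\tilde r^{t+1}$ by the last two equations of (4.3), with $\tilde w^0=0$. Then
$$\begin{aligned}
\tilde w^t&=\xi H+(t-9)V\quad(1\le t\le10),&\qquad \tilde w^{t+3}&=\tilde w^t\quad(t\ge8),\\
\tilde r^2&=\tilde x^1+2\xi H-16V,& \tilde r^t&=\xi H+(t-9)V\quad(3\le t\le11),\\
\tilde r^{12}&=\xi H+3E-3V,& \tilde r^{t+3}&=\tilde r^t\quad(t\ge10).
\end{aligned} \tag{4.6}$$
At pulse times, $\tilde r^t=\psi(3)$ on $\mathcal B$. Substituting the block values of $H$ and $V$ shows that every other entry of every $\tilde r^t$, $t\ge2$, is at most $\xi+\frac34+O(1/h)\le3.3$.

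Finally, let $\tilde r^1=\psi(\tilde x^1)$ on the support of $\tilde x^1$, and $\tilde r^1=0$ elsewhere. For all $t\ge1$ and all positions off $\mathcal S$, we now have $p(\tilde r^t)=\tilde x^t$, and $\tilde r^t$ is at distance at least $0.02$ from the jump. Our starting point is
$$Y^*=T+\varepsilon\tilde r^1\in[0,1]^{n\times m}.$$

## 5. Theoretical Analysis

### 5.1. Nonconvergence Proof

Call a step $t\ge8$ *regular* if $\|w^t\|_\infty\le10$ and the entries of $r^t$ satisfy
$$\begin{cases}|r^t|\le m/8&\text{on }\mathcal T,\\ r^t\ge0.4&\text{on }\mathcal P,\\ 3.9\le r^t\le4.1&\text{on }\mathcal B,\text{ if }t\text{ is a pulse time},\\ r^t\le3.31&\text{in all other cases.}\end{cases} \tag{5.1}$$

Suppose that two matrices satisfy (5.1) up to $0.01$. By (P1)–(P3), the difference of their images under $p$ is obtained from their own difference by an entrywise multiplication $D_t$. Its factors are $1+O(n^{-3/2})$ on $\mathcal T$, lie in $[1,\frac43]$ on $\mathcal B$ at pulse times, and vanish otherwise. We call such a $D_t$ *admissible*.

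Consider two runs in this situation, and let $z^t$ and $\varphi^t$ be the differences of their $r^t$ and of their $f^t$. Then (4.5) gives
$$z^{t+1}=M(D_t)z^t+(\mathrm{Id}-2Q)D_t\varphi^t,\qquad M(D)=\Pi D+Q(\mathrm{Id}-D). \tag{5.2}$$
A pulse can expand distances. The first proposition shows that the two preceding steps compensate for this.

**Proposition 5.1 (Contraction over a Period).** *For admissible $D_t$, the map $M(D_t)$ preserves $\mathcal Z$ and is the identity on $\mathcal Z^\perp$, and $(\mathrm{Id}-2Q)D_t$ has range in $\mathcal Z$. There are absolute constants $c,C>0$ such that every product of $j$ consecutive maps $M(D_t)$ has norm at most $C(1-c/n)^j$ on $\mathcal Z$.*

*Proof.* The first assertions hold because $D_t$ vanishes on the rows in $K$, $Q$ preserves row sums, and $\mathcal Z^\perp\subset\mathcal N$.

Since $z-M(D)z=\Pi(\mathrm{Id}-D)z+QDz$, we have
$$\|M(D)z\|^2=\|z\|^2-\|z-M(D)z\|^2+2\langle Dz,Dz-z\rangle. \tag{5.3}$$
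This is the identity behind the firm nonexpansiveness of Douglas–Rachford splitting [2]. It shows that each $M(D_t)$ has norm at most $2$. So it suffices to bound the product over two steps and the pulse that follows them by $1-c/n$. Replacing the factors on $\mathcal T$ by $1$ changes this product by $O(n^{-3/2})$, so we may make that replacement.

The first two maps then equal $U=M(D_0)$, where $D_0z=z_{\mathcal T}$. The third is $M(D_0+D')$, with $D'$ supported on $\mathcal B$. For $z\in\mathcal Z$, put
$$y=U^2z,\qquad \rho=\|y-Uy\|,\qquad a=\|D'y\|,\qquad y^+=M(D_0+D')y.$$
By (5.3), $U$ is nonexpansive. Hence $\|z-Uz\|\ge\|Uz-U^2z\|\ge\rho$, and $\|y\|^2\le\|z\|^2-2\rho^2$.

Next, $y^+=Uy+(\mathrm{Id}-2Q)D'y$ and $\mathrm{Id}-2Q$ is orthogonal, so $\|y-y^+\|\ge|a-\rho|$. The last term of (5.3) is at most $a^2/2$, because the factors of $D'$ are at most $\frac43$. Therefore
$$\|y^+\|^2\le\|z\|^2-2\rho^2-(a-\rho)^2+\tfrac12a^2\le\|z\|^2-\tfrac18(a^2+\rho^2). \tag{5.4}$$

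We claim that $\|y\|^2=O(n(a^2+\rho^2))$. Note that
$$\rho^2=\|Qy_{\mathcal T}\|^2+\|\Pi y_{\mathcal T^c}\|^2.$$
The squared row sums of $y_{\mathcal T}$ total at most $m\rho^2$, and its squared column sums total at most $n\rho^2$. An entry of $y_{\mathcal T}$ on a leaf line equals the sum of that line. An entry on a hub line equals the sum of its middle line minus the leaf entries of that line. There are $b$ such leaf entries in a middle column and one in a middle row. By Cauchy–Schwarz and $bm=n$, we get $\|y_{\mathcal T}\|^2=O(n\rho^2)$.

Now let $Z=Qy_{\mathcal T^c}\in\mathcal Z$. Since $\|Z-y_{\mathcal T^c}\|\le\rho$, we have $\|Z_{\mathcal T}\|\le\rho$ and $\|Z_{\mathcal B}\|\le a+\rho$. Write $Z_{ij}=u_i+v_j$ with $\sum_{j\in I'}v_j=0$. Then
$$\|Z_{\mathcal B}\|^2=|I'|\sum_{i\in I}u_i^2+|I|\sum_{j\in I'}v_j^2.$$
Each middle line meets a leaf line of its own at a position of $\mathcal T$. Hence
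$$\sum_{i\notin K}u_i^2+\|v\|^2=O(a^2+\rho^2).$$
For $i\in K$, $-u_i$ is the mean of $v$, so $m\sum_{i\in K}u_i^2\le n\|v\|^2$. Thus $\|Z\|^2\le2m\|u\|^2+2n\|v\|^2=O(n(a^2+\rho^2))$, which proves the claim.

Since $\|y^+\|\le2\|y\|$, inequality (5.4) now gives $(1+c'/n)\|y^+\|^2\le\|z\|^2$ for an absolute $c'>0$. ∎

**Proposition 5.2 (Entry into the Oscillation).** *Let $A=0$, $G=0$ and $Y^0=Y^*$. Then $r^t\approx\tilde r^t$ off $\mathcal S$ and $w^t\approx\tilde w^t$ for $t\le16$. Steps $8,\dots,16$ are regular, and $\|r^{15}-r^{12}\|=O(\sqrt h)$.*

*Proof.* We show by induction on $t\le17$ that
$$r^t\approx\tilde r^t\ \text{off }\mathcal S,\qquad \|r^t_{\mathcal S}\|_\infty=O(1),\qquad \|(r^t-\tilde r^t)_{\mathcal S^c}\|+\|w^{t-1}-\tilde w^{t-1}\|=O(\sqrt h).$$
This is clear for $t=1$. If it holds at $t$, then (P1)–(P3) give the same bounds with $x^t,\tilde x^t$ in place of $r^t,\tilde r^t$. By (4.2) and (4.3), $\|w^t-\tilde w^t\|=O(\sqrt h)$. This difference lies in $\mathcal N$, so $w^t\approx\tilde w^t$. The formula for $r^{t+1}$ completes the step. The number of steps is bounded, so the constants remain absolute.

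On $\mathcal P$ we have $r^1=0$ and $r^t\approx\min\{r^{t-1},0\}+\tilde r^t$. Up to $O(1/h)$, the values there are $\tilde r^2=\xi-4$ and $\tilde r^t=\xi/2+(t-9)/4$ for $3\le t\le11$. Their partial sums are negative through $t=7$ and reach $4\xi-\frac{37}4>0.5$ at $t=8$. Every later value is at least $\xi/2-\frac34-O(1/h)>0.45$. Thus $r^t\ge0.4$ on $\mathcal P$ for $8\le t\le16$. The other conditions of regularity follow from (4.6).

On $\mathcal T$, (P2) gives, entrywise,
$$r^{15}-r^{12}=\sum_{s=12}^{14}(2w^s-w^{s-1})+O(n^{-1/2}).$$
The corresponding sum for $\tilde w$ is $3\xi H$, which vanishes on $\mathcal T$. Off $\mathcal T$, both $r^{12}$ and $r^{15}$ are within $O(\sqrt h)$ of $\tilde r^{12}=\tilde r^{15}$ in Frobenius norm. This proves the last assertion. ∎

The next proposition rests on the following observation. If a regular period nearly returns to its starting value, then it lies close to the reference sequence, with an error that does not depend on time.

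**Proposition 5.3 (Persistence).** *In the run of Proposition 5.2, every step $t\ge8$ is regular.*

*Proof.* Let $t\ge14$ be a pulse time, and assume that steps $8,\dots,t+2$ are regular. We prove that the next three steps are regular. No constant below depends on $t$.

In regular steps, $x^s$ vanishes on the rows in $K$. The means of these rows in $w^s$ therefore keep their value at $s=8$, which is $O(N^{-1/2})$. By (4.5), $z^s=r^{s+3}-r^s$ lies in $\mathcal Z$ for $12\le s\le t$. Equation (5.2) and Propositions 5.1 and 5.2 give
$$\|z^t\|=O(\sqrt h). \tag{5.5}$$

*The multipliers over one period.* On $\mathcal T$, $x^s$ changes by $O(1)$ between regular steps. By (4.2), $Qx^s_{\mathcal T}\approx Qx^t_{\mathcal T}$ for $t-1\le s\le t+2$. Put
$$y=x^t_{\mathcal B},\qquad q=V-Qx^t_{\mathcal T},\qquad \bar w=w^{t+1}.$$
Then $w^s-w^{s-1}\approx q$ for $s=t-1,t+1,t+2$, and $w^t-w^{t-1}\approx q-Qy$. Also $w^{t+2}-w^{t-1}=Qz^t\approx0$. It follows that
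$$Qy\approx3q,\qquad w^{t-2}\approx\bar w,\qquad w^{t-1}\approx w^{t+2}\approx\bar w+q,\qquad w^t\approx\bar w-q. \tag{5.6}$$

*The mean multiplier.* The run is invariant under cyclic shifts of the groups, and under the permutations within a group that preserve $T$ and the roles of the lines. So $z^t$ is constant on each of the four kinds of positions in $\mathcal T$. Each kind has at least $Nh$ positions, and (5.5) gives $z^t\approx0$ on $\mathcal T$.

On the other hand, (P2) and (5.6) give $z^t\approx\sum_{s=t}^{t+2}(2w^s-w^{s-1})\approx3\bar w$ on $\mathcal T$. Write $\bar w_{ij}=u_i+v_j$ with $u$ and $v$ invariant under the symmetries. Then
$$u_{\rm hub}\approx u_{\rm leaf}\approx-v_{\rm middle},\qquad v_{\rm hub}\approx v_{\rm leaf}\approx-u_{\rm middle}.$$
Hence $\bar w\approx\xi'H$ on the rows in $I\cup J$, for some scalar $\xi'$. The rows of $\bar w-\xi'H\in\mathcal N$ differ from each other by constants, and those in $K$ have mean $O(N^{-1/2})$. So $\bar w\approx\xi'H$ on all rows.

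*The pulse.* Since $x^{t-1}$ vanishes on $\mathcal B$, we have there
$$\psi(y)=r^t=2w^{t-1}-w^{t-2}\approx\xi'+\tfrac23Qy. \tag{5.7}$$
Let $\operatorname{osc}$ denote the maximum minus the minimum over $\mathcal B$. By (P1) and Proposition 2.1,
$$\operatorname{osc}\psi(y)\ge\tfrac34\operatorname{osc}y,\qquad \operatorname{osc}Qy\le\Big(\frac{|I'|}m+\frac{|I|}n\Big)\operatorname{osc}y\le1.02\operatorname{osc}y.$$
As $\frac23\cdot1.02<\frac34$, equation (5.7) yields $\operatorname{osc}y=O(N^{-1/2})$.

Now take the inner product of $Qy\approx3q$ with $H$. We have $\langle H,Qy\rangle=\sum_{\mathcal B}y_{ij}$ and $\langle H,q\rangle=|\mathcal B|\ge nm/5$. So the mean of $y$ over $\mathcal B$ is $3+O(N^{-1/2})$. Consequently
$$y\approx3E,\qquad q\approx V,\qquad Qx^t_{\mathcal T}\approx0,\qquad \xi'\approx\psi(3)-2v_0=\xi.$$
By (5.6), $w^s\approx\tilde w^s$ for $t\le s\le t+2$.

*The forest.* Since $Qx^t_{\mathcal T}\approx0$, the row sums of $x^t_{\mathcal T}$ are $O(m/\sqrt N)$ and its column sums are $O(n/\sqrt N)$. By symmetry, each entry on a hub line is the sum of that line divided by $h$. Such an entry is $O(m/\sqrt N)$, because $n/h\le m$. Every other entry is a row sum minus at most one hub entry. Thus $\|x^t_{\mathcal T}\|_\infty=O(m/\sqrt N)$.

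*The next period.* Take $s=t+3,t+4,t+5$ in turn. By (4.3), $r^s\approx\tilde r^s$ off $\mathcal T$ and $r^s=x^t+O(1)$ on $\mathcal T$. So (5.1) holds when $N_0$ is large. Then $x^s\approx\tilde x^s$ off $\mathcal T$ and $Qx^s_{\mathcal T}\approx0$, which gives $w^s\approx\tilde w^s$. Hence step $s$ is regular. ∎

We can now pass to arbitrary data and to starting points without symmetry.

**Theorem 5.4 (Robust Nonconvergence).** *Assume (4.1), and let $A$ and $G$ be any data satisfying (1.3). If $\Lambda^0=0$ and $\|Y^0-Y^*\|<\varepsilon/\sqrt h$, then the iterates (3.1) converge to a cycle of minimal period three. In particular, the multipliers are bounded. For every $t\ge8$, the matrix $X^t$ has at least $n/3$ fractional entries, and*
$$\sum_{i,j}|Y^t_{ij}-X^t_{ij}|\ge N.$$

*Proof.* Mark this run with hats, and keep plain letters for the run of Proposition 5.3. Put $z^t=\hat r^t-r^t$. We show by induction that
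$$\|z^t\|+\|\hat f^t\|\le0.01. \tag{5.8}$$

Suppose this holds for all $s<t$. Then the entries of $\hat X^s$ off $\mathcal S$ are $O(\varepsilon)$, so $\|\hat X^s\|=O(\sqrt n)$. By (3.2) and (1.3), $\|\Pi\hat\Lambda^s\|=O(\eta/\sqrt n)$ and $\|\hat Y^s\|=O(\sqrt n)$. These two bounds also hold for $s=0$. Since $\varepsilon\le3/(nh)$, (4.4) gives
$$\|\hat f^s\|=O\Big(\frac\lambda{\varepsilon\sqrt n}\Big)=O\Big(\sqrt{\frac\varepsilon n}\Big)=O\Big(\frac1{n\sqrt h}\Big),\qquad s\le t.$$
The first seven steps are Lipschitz near the unperturbed run, so $\|z^s\|=O(h^{-1/2})$ for $s\le\min\{t,8\}$. After that, (5.2) and Proposition 5.1 give
$$\|z^t\|\le O(h^{-1/2})+\sum_{j\ge0}C\Big(1-\frac cn\Big)^jO\Big(\frac1{n\sqrt h}\Big)=O(h^{-1/2}).$$
This proves (5.8) when $N_0$ is large.

Let $t\ge8$. By (5.8) and Proposition 5.3, $\hat X^t$ is fractional on $\mathcal T$, and $|\mathcal T|\ge n/3$. Off $\mathcal T$, $\hat x^t$ vanishes, except that it exceeds $2$ on $\mathcal B$ at pulse times. Therefore
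$$\sum_{i,j}|\hat Y^t_{ij}-\hat X^t_{ij}|\ge|\langle H,\hat Y^t-\hat X^t\rangle|=\varepsilon|\langle H,E-\hat x^t\rangle|\ge\varepsilon|\mathcal B|=N.$$

It remains to prove convergence to a cycle. Apply (5.2), for $t\ge12$, to the hatted run and its shift by three steps. As before, $\hat r^{t+3}-\hat r^t\in\mathcal Z$. By (3.2) and (4.4), $\hat f^t$ is a fixed affine function of $(\hat x^{t-1},\hat x^{t-2})$, with Lipschitz constant $O(\|A\|/\beta)=O(n^{-5/2})$. Hence $a_t=\|\hat x^{t+3}-\hat x^t\|+\|\hat r^{t+3}-\hat r^t\|$ satisfies
$$a_t\le C_1(1-c/n)^t+O(n^{-5/2})\sum_{s<t}(1-c/n)^{t-s}a_s,$$
where $C_1$ does not depend on $t$. The discrete Gronwall inequality bounds $a_t$ by a multiple of $[(1-c/n)(1+O(n^{-5/2}))]^t$, which decays geometrically.

So $\hat x^t$ and $\hat r^t$ converge along each residue class modulo $3$. By (4.5) and (3.2), so do $\hat\Lambda^t$ and $\hat Y^t$. The limit is a cycle, because the arguments of $p$ stay away from its jump. Its values on $\mathcal B$ show that its minimal period is three. ∎

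**Corollary 5.5 (Penalty Lower Bound).** *There are absolute constants $c,C>0$ such that the following statements hold for all data satisfying (1.3), with $\Lambda^0=0$.*

1. *Let $m=N_0(2h+1)$ with $h\ge\max\{N_0,b\}$. If $X^t$ converges for almost every $Y^0$ whenever $\beta\ge\beta_0$, then $\beta_0\ge c\,\eta(nm)^{3/2}$.*
2. *For every $b$ there are infinitely many $m$ with this property: for every $\beta/\eta\in[C(nb)^{3/2},c(nm)^{3/2}]$, a nonempty open set of starting points leads to a cycle of minimal period three.*

*Proof.* The first statement is Theorem 5.4 with $N=N_0$.

For the second, let $m_0$ be the product of the odd integers from $101$ to $303$, and let $m=3^am_0$ with $a$ large. Consider the numbers $N=3^il$, where $0\le i\le a$ and $l\in[101,303]$ is odd. Each divides $m$ with odd quotient. They range from $101$ to $303m/m_0$, and consecutive ones have ratio at most $103/101<(28/27)^{2/3}$. So the intervals in (4.1) overlap. Those with $N\ge N_0$ and $m/N\ge2\max\{N_0,b\}+1$ cover the stated range. ∎

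### 5.2. Exclusion of Short Cycles

We now drop (4.1) and allow any $m\ge2$ and $b\ge1$. Consider a nonconstant cycle of period $\tau\ge2$, and put $g^t=R^t-X^t$. A bar denotes the average over one period. For a position $e$, let $s_e$ be the standard deviation of $X^t_e$ over a period, and set
$$c_e=\operatorname{Cov}(g_e,X_e)+\tau^{-2}s_e^2.$$

**Proposition 5.6 (Balance over a Cycle).** *If (1.3) holds and $\tau^2\lambda\le\frac18$, then $\sum_ec_e\le0$, and some $s_e$ is positive.*

*Proof.* Put $U^t=\Lambda^t/\beta$ and $A'=A/(2\beta)$, so that $\|A'\|\le\lambda$. For a periodic sequence $Z$, write $Z_\circ=Z-\bar Z$ and $\Delta Z^t=Z^t-Z^{t-1}$. In this proof, inner products and squared norms of sequences are averaged over a period. By (3.1),
$$g^t=U^t-\Delta Y^t-A'Y^{t-1},\qquad X^t=Y^t-\Delta U^t.$$

Let $S^2=\|\Delta U\|^2+\|\Delta Y\|^2$, which is positive because the cycle is nonconstant. The smallest nonzero singular value of $\Delta$ is $2\sin(\pi/\tau)\ge4/\tau$. Hence
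$$\|Y_\circ\|\le\tfrac14\tau S,\qquad \|X_\circ\|^2\le\big(\tfrac1{16}\tau^2+1\big)S^2\le\tfrac5{16}\tau^2S^2.$$
Using $\langle Z_\circ,\Delta Z\rangle=\frac12\|\Delta Z\|^2$, we obtain
$$\sum_e\operatorname{Cov}(g_e,X_e)=-\tfrac12S^2+\langle U_\circ,Y_\circ\rangle+\langle\Delta U,\Delta Y\rangle-\langle A'(Y_\circ-\Delta Y),X_\circ\rangle.$$

By (3.2), $Y_\circ$ is orthogonal to $\mathcal N$, while $U_\circ+A'X_\circ\in\mathcal N$. So the last three terms total at most $6\lambda\|X_\circ\|\|Y_\circ\|\le\lambda\tau^2S^2\le S^2/8$. Thus
$$\sum_e\operatorname{Cov}(g_e,X_e)\le-\tfrac38S^2\le-\tau^{-2}\|X_\circ\|^2.$$
This gives $\sum_ec_e\le0$. The left side is negative, so $X^t$ is not constant. ∎

The final proof combines this balance with the integrality of the line sums. Its use of row and column multipliers is related to the estimate for stationary points in [3, Theorem 3.4].

**Theorem 5.7 (Optimality for Bounded Periods).** *There is an absolute constant $C$ with the following property. Assume (1.3) and $m\ge2$. Suppose (3.1) has a nonconstant cycle of period $\tau$, and let $k$ be the number of positions at which $X^t$ never vanishes. Then*
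$$\beta\le C\tau^8\eta\,\Gamma^{3/2},\qquad \Gamma=n\min\{m\ln m,\ m+k\}.$$

*Proof.* Since $\beta/\eta=\delta^{-3/2}$, it suffices to derive a contradiction from $\tau^5\delta\Gamma\le c_0$, where $c_0$ is a small absolute constant. Note that $\Gamma\ge nm/2$, and that Propositions 2.2 and 5.6 apply.

*The oscillation has small total mass.* By Proposition 2.2, $g^t_e=\nu^t_e+\theta^t_e$, where $\nu^t_e$ lies in the normal cone of $[0,1]$ at $X^t_e$. Here $\theta^t_e=\frac32\delta$ if $X^t_e=0$, and $\theta^t_e=\lambda/(2\sqrt{X^t_e})\le\delta/2$ otherwise.

The normal cone is monotone, so $\operatorname{Cov}(\nu_e,X_e)\ge0$. Hence $\operatorname{Cov}(g_e,X_e)\ge-\delta s_e$. Proposition 5.6 gives $\sum s_e^2\le\tau^2\delta\sum s_e$, and Cauchy–Schwarz gives $\sum s_e\le\tau^2\delta nm$.

Let $\underline X_e=\min_tX^t_e$ and $o_e=\max_tX^t_e-\underline X_e$. Since $s_e^2\ge o_e^2/(2\tau)$, a small $c_0$ ensures
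$$\sum_eo_e\le\tfrac18. \tag{5.9}$$

*Three kinds of positions.* Put $\rho=\tau^2\delta$, so that $nm\rho\le\frac18$. Call $e$ *low* if $\underline X_e\le\rho$, *high* if $X^t_e=1$ for some $t$, and *interior* otherwise. By (5.9), high entries are always at least $\frac78$, so the three classes are disjoint. Also
$$\mu:=\sum_{e\text{ low}}\bar X_e\le\tfrac14.$$

On $[\rho,1]$, the function $\lambda/(2\sqrt x)$ has Lipschitz constant $1/(4\tau^3)$. Therefore
$$c_e\ge\tfrac12\tau^{-2}s_e^2\qquad\text{if }e\text{ is not low}. \tag{5.10}$$
If $\mu=0$, this contradicts Proposition 5.6. Since nonzero entries are at least $\delta$, we conclude that $\mu\ge\delta/\tau$.

*Averaged multipliers.* Averaging (3.1) and (3.2) gives $\bar X=\bar Y\in\mathcal Y$ and $\bar g+(A\bar X+G)/\beta\in\mathcal N$. Since $\|\bar X\|\le\sqrt n$, condition (1.3) gives $\|A\bar X+G\|\le\eta/4$. So there are vectors $u,v$ such that
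$$|\bar g_e-\ell_e|\le\lambda/4,\qquad \ell_e:=u_i-v_j,\quad e=(i,j).$$
If $e$ is not low, then $\bar g_e\ge\lambda/2$, and so $\ell_e>0$.

Let $e$ be low, and put $\kappa=\delta/(4\tau)$. We have $g^t_eX^t_e=\frac\lambda2\sqrt{X^t_e}\ge0$. If $\max_tX^t_e\le2\rho$, then $g^t_eX^t_e\ge\kappa X^t_e$ for all $t$. Otherwise $o_e^2\ge\rho\bar X_e/2$, and so $\tau^{-2}s_e^2\ge\kappa\bar X_e$. In both cases,
$$c_e\ge(\kappa-\bar g_e)\bar X_e\ge(\kappa-\lambda/4-\ell_e)\bar X_e.$$

Let $e$ be high, and put $y=1-\bar X_e\le o_e$. Whenever $X^t_e<1$ we have $g^t_e\le\frac34\lambda$. Thus
$$c_e\ge\big(\bar g_e-\tfrac34\lambda\big)y+\frac{y^2}{2\tau^3}\ge\ell_ey-\tfrac12\tau^3\lambda^2.$$
Each row has at most one high position, because the row sums of $\bar X$ equal $1$.

Set $d_e=\bar X_e$ at low positions, $d_e=\bar X_e-1$ at high positions, and $d_e=0$ at interior positions. Add the last two estimates over all low and high positions, and use (5.10) and $\sum c_e\le0$. This gives
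$$\sum_ed_e\ell_e\ge(\kappa-\lambda/4)\mu-\tfrac12n\tau^3\delta^3\ge\tfrac12\kappa\mu. \tag{5.11}$$
The second inequality uses $\lambda\le\kappa$, $\kappa\mu\ge\delta^2/(4\tau^2)$ and $n\tau^5\delta\le\frac18$.

*Integrality.* For $s\in\mathbb R$, define
$$\chi_e(s)=\mathbb 1[u_i>s]-\mathbb 1[v_j>s],\qquad \phi(s)=\sum_ed_e\chi_e(s).$$
Then $\int\chi_e=\ell_e$, and $\chi_e\ge0$ unless $e$ is low. In particular, $\phi\le\mu$. By (5.11), the set $\Omega=\{\phi>0\}$ has measure at least $\kappa/2$.

The sum
$$\sum_e\bar X_e\chi_e(s)=\#\{i\mid u_i>s\}-b\,\#\{j\mid v_j>s\}$$
is an integer. Subtracting $\sum_{e\text{ high}}\chi_e(s)$ shows that $\phi(s)+\sum_{e\text{ interior}}\bar X_e\chi_e(s)$ is also an integer. On $\Omega$ it is positive, hence at least $1$. With $\phi\le\frac14$ and (5.9), we obtain
$$\sum_{e\text{ interior}}\underline X_e\,\chi_e(s)\ge\tfrac12,\qquad s\in\Omega. \tag{5.12}$$

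For interior $e$,
$$0<\ell_e\le\frac\lambda{2\sqrt{\underline X_e}}+\frac\lambda4\le\frac\lambda{\sqrt{\underline X_e}}.$$
So $\underline X_e\le\lambda^2\ell_e^{-2}$, and (5.12) with Proposition 2.3 gives $|\Omega|=O(\lambda\sqrt{nm\ln m})$. Integrating (5.12) instead gives
$$|\Omega|\le2\lambda\sum_{e\text{ interior}}\sqrt{\underline X_e}\le2\lambda\sqrt{kn}.$$
Hence $\delta/(8\tau)\le|\Omega|=O(\delta^{3/2}\sqrt\Gamma)$. This bounds $\tau^2\delta\Gamma$ below by an absolute constant, a contradiction when $c_0$ is small. ∎

The cycles of Theorem 5.4 have $\tau=3$ and $k=|\mathcal S|\le3n$. For fixed $b$ and the dimensions in Corollary 5.5(1), the largest penalty admitting such a cycle therefore has exact order $\eta(nm)^{3/2}$.

## 6. Conclusions

Under the regularization condition of [9], and for the dimensions in Corollary 5.5(1), no convergence theorem for (3.1) that covers almost all starting points can have a penalty threshold below order $\eta(nm)^{3/2}$. The obstruction is a cycle of period three. It is present for every instance, attracts an open set of starting points with zero multiplier, and has bounded multipliers. Cycles of bounded period cannot raise this bound by more than a factor of order $(\ln m)^{3/2}$.

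The constant $N_0$ has not been computed, so the result is asymptotic. Two questions remain open: whether the lower bound holds for starting points inside the transportation polytope, and whether a penalty of order $\eta(nm\ln m)^{3/2}$ also excludes long and aperiodic oscillations.
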